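\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb E}
\newcommand{\trans}{\mathsf T}
\newcommand{\Reg}{\widetilde{\mathfrak R}_T}
\newcommand{\hG}{\widehat{\bm G}}
\newcommand{\Ball}{\mathbb B_\ast^M}
\renewcommand{\paragraph}[1]{\vspace{2pt}\noindent\textbf{#1}}

\title{Policy Regret of Hypentropy Policy Gradient:\\ A Short Proof via Rank-One Gradients}
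\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A retrieval system with several embedding models has to learn, from bandit feedback, which model should answer each query. Dai, Golrezaei, and Jaillet showed that their Hypentropy Policy Gradient (HPG) algorithm does so with $\mathcal O(s\sqrt{MT\log d_q})$ linearized policy regret, for $M$ models of rank $s$, $T$ rounds, and $d_q$-dimensional queries. Their proof rests on the strong convexity of matrix hypentropy in the nuclear norm. We show that this ingredient can be dropped. Each block of HPG's gradient estimator has rank at most one, so curvature in the \emph{Frobenius} norm is enough, and that follows from Taylor's theorem in one variable. The result is a self-contained proof of about one page, for the same algorithm, parameters, and assumptions. It also shows that retuning HPG removes the factor $\sqrt{\log d_q}$.
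\end{abstract}

\section{Introduction}

Embedding models have different strengths, and calling all of them on every query is expensive. A router therefore calls one model per query and learns only from the reward that this model earns. \citet{dai2026} model this task as a contextual bandit with low-rank experts and propose Hypentropy Policy Gradient (HPG), a mirror descent method over log-quadratic routing policies. Their main theorem (Theorem 3 there) bounds its linearized policy regret by $\mathcal O(s\sqrt{MT\log d_q})$.

Their proof, the only one we know of, imports its hardest step: matrix hypentropy is strongly convex with respect to the nuclear norm \citep[Theorem 14]{ghai2020}. That result is in turn derived from the Fenchel conjugates of spectral functions, a local duality between smoothness and strong convexity, a second-derivative bound of \citet{juditsky2008}, and von Neumann's trace inequality. These tools can handle gradients of any rank, whereas the gradients of HPG are very special. We therefore ask: \textbf{\textit{Does the regret bound of HPG need any matrix analysis beyond the spectral theorem?}} We show that it does not.

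\paragraph{Short Proof (Section~\ref{sec:analysis}).}
Nuclear-norm strong convexity lets one measure gradients in the spectral norm instead of the larger Frobenius norm. For a multiple of $q_tq_t^\trans$, however, these two norms are equal. We thus control each step of HPG in the Frobenius norm, where the necessary curvature is a weighted sum of scalar Taylor estimates (Lemma~\ref{lem:curvature}). This proves the full theorem (Theorem~\ref{thm:main}), with the constant $18$ in place of $44$. The complete argument is in Appendix~\ref{app:main} and invokes no result from the literature.

\paragraph{By-Products (Section~\ref{sec:byproducts}).}
With other parameters, the same inequality gives regret at most $8s\sqrt{MT}$ (Corollary~\ref{cor:free}). The identity behind Lemma~\ref{lem:curvature} also yields a brief proof of the nuclear-norm inequality that we bypass (Proposition~\ref{prop:nuclear}). Neither fact is needed for the main theorem.

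\subsection{Related Literature}

\paragraph{Mirror Descent and Policy Gradient.}
The model, the algorithm, and the theorem are due to \citet{dai2026}. Two standard steps are common to their proof and ours: the telescoping analysis of mirror descent \citep{nemirovski1983,beck2003} and the unbiasedness of the REINFORCE estimator \citep{williams1992}. Our Lemma~\ref{lem:gradient} is their Lemma 2 read in the Frobenius norm. They also point out that the estimator has rank-one blocks, and use this to speed up the implementation.

\paragraph{Hypentropy and Online Matrix Learning.}
\citet{ghai2020} introduced hypentropy as an interpolation between additive and multiplicative updates. For vectors, they give a Euclidean analysis when its parameter $\beta$ is large and an $\ell_1$ analysis when $\beta$ is small. They mention Euclidean strong convexity for matrices as well, while their matrix analysis centers on the nuclear norm. We pair the curvature bound of the Euclidean regime with the diameter bound of the $\ell_1$ regime. That rank-one losses suit Frobenius geometry is known from online PCA, where gradient descent has dimension-free regret \citep{nie2013}.

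\paragraph{Trace Inequalities.}
Passing from a scalar inequality to a trace inequality through squared eigenvector overlaps is Klein's lemma \citep[Proposition 3.16]{ohya1993}. \citet[Theorem 3]{lewin2014} use it to compare relative entropies with Hilbert--Schmidt distances, and the corresponding formula for Bregman matrix divergences appears in \citet[Lemma 1]{kulis2009}. Lemma~\ref{lem:curvature} is an instance of this classical technique. Our contribution is the observation that it suffices for HPG at the original tuning.

\section{Setup: Model Routing with Hypentropy Policy Gradient}\label{sec:setup}

\paragraph{Notations.}
We write $[n]=\{1,\ldots,n\}$, and $\mathbb S^n$ for the real symmetric $n\times n$ matrices. The Frobenius inner product is $\langle X,Y\rangle_F=\tr(X^\trans Y)$. The Frobenius, spectral, and nuclear norms are $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_2$, and $\lVert\cdot\rVert_\ast$. A scalar function $f$ acts on $X=\sum_i x_iu_iu_i^\trans$, with $(u_i)$ an orthonormal basis, by $f(X)=\sum_i f(x_i)u_iu_i^\trans$. Logarithms are natural.

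\subsection{Interaction Protocol and Linearized Policy Regret}

We recall the setting of \citet{dai2026}. Given a query $q$, model $m\in[M]$ draws an item $a$ from a distribution $\xi_m(q)$, and this item has mean reward $r(q,a)$. Let $R_m(q):=\E_{a\sim\xi_m(q)}[r(q,a)]$. Round $t\in[T]$ has three steps:
\begin{enumerate}
\item an adversary, who may use the whole history, reveals a query $q_t\in\mathbb R^{d_q}$;
\item the learner selects a model $m_t$, which draws an item $a_t\sim\xi_{m_t}(q_t)$;
\item the learner receives $r_t=r(q_t,a_t)+\zeta_t$, where the noise $\zeta_t$ is centered and $1$-sub-Gaussian given everything that precedes it.
\end{enumerate}

\paragraph{Regularity.}
Queries and items have Euclidean norm at most $1$, and $r(q,a)=a^\trans\Psi^\ast q+\nu(q,a)$ with $\lVert\Psi^\ast\rVert_2\le1$ and $|\nu|\le 1$. Thus $|r(q,a)|\le2$, and the noise has conditional variance at most $1$. Let $\E_t$ denote expectation given $q_t$ and all earlier rounds. The only properties of the environment that we use are
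\begin{equation}\label{eq:regularity}
\lVert q_t\rVert_2\le1,\qquad \E_t[r_t\mid m_t]=R_{m_t}(q_t),\qquad \E_t[r_t^2]\le 2^2+1=5.
\end{equation}

\paragraph{Regret.}
A parameter is a block-diagonal matrix $\bm W=\diag(W_1,\ldots,W_M)$ with $W_m\in\mathbb S^{d_q}$. It defines a log-quadratic policy and a loss,
\[
\pi_{\bm W}(m\mid q):=\frac{\exp(q^\trans W_mq)}{\sum_{k}\exp(q^\trans W_kq)},\qquad
\mathcal L_t(\bm W):=-\sum_{m}\pi_{\bm W}(m\mid q_t)R_m(q_t).
\]
A learner who samples $m_t\sim\pi_{\bm W_t}(\cdot\mid q_t)$ has linearized regret
\[
\Reg(\bm W^\ast):=\E\Bigl[\sum_{t=1}^T\bigl\langle\nabla\mathcal L_t(\bm W_t),\bm W_t-\bm W^\ast\bigr\rangle_F\Bigr]
\]
against a fixed parameter $\bm W^\ast$. The \emph{linearized policy regret} $\Reg(\Pi_{\mathrm{quad}})$ is the supremum of this quantity over the parameter space. The rank $s$ of the models enters the theorem only through its hypothesis that the optimal $\bm W^\ast$ in this supremum has $\lVert W_m^\ast\rVert_\ast\le2s$ for all $m$. We bound $\Reg(\bm W^\ast)$ for every such $\bm W^\ast$.

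\subsection{The HPG Algorithm}

HPG has three parameters $\tau,\beta,\eta>0$. The scalar hypentropy and its derivatives are
\[
\phi(x)=x\arcsinh\frac x\beta-\sqrt{x^2+\beta^2},\qquad
\phi'(x)=\arcsinh\frac x\beta,\qquad
\phi''(x)=\frac1{\sqrt{x^2+\beta^2}}.
\]
Let $\Phi(X):=\tr\phi(X)$, with Bregman divergence $D(X\|Y):=\Phi(X)-\Phi(Y)-\langle\nabla\Phi(Y),X-Y\rangle_F$. Let $\Ball(\tau)$ be the compact convex set of parameters with $\lVert W_m\rVert_\ast\le\tau$ for all $m$. HPG starts at $\bm W_1=0$. In round $t$ it samples $m_t\sim\pi_{\bm W_t}(\cdot\mid q_t)$, forms the block-diagonal estimator $\hG_t$ with blocks
\begin{equation}\label{eq:estimator}
\widehat G_{t,m}=-r_t\bigl(\mathbf 1[m_t=m]-\pi_{\bm W_t}(m\mid q_t)\bigr)\,q_tq_t^\trans,
\end{equation}
and moves to
\begin{equation}\label{eq:update}
\bm W_{t+1}=\argmin_{\bm W\in\Ball(\tau)}\Bigl(\eta\langle\hG_t,\bm W\rangle_F+D(\bm W\|\bm W_t)\Bigr).
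\end{equation}

\section{Regret Analysis: Frobenius Curvature Suffices}\label{sec:analysis}

A mirror descent bound has two parts: the divergence from the starting point to the comparator, and a cost for each step. We treat the steps first.

\subsection{Curvature of Hypentropy}

Put $L:=\sqrt{\tau^2+\beta^2}$, so that $1/L\le\phi''\le1/\beta$ on $[-\tau,\tau]$. These scalar bounds carry over to matrices of any size without loss.

\begin{lemma}[Frobenius Curvature]\label{lem:curvature}
The function $\Phi$ is differentiable on $\mathbb S^n$, with $\nabla\Phi(Y)=\phi'(Y)$. If all eigenvalues of $X,Y\in\mathbb S^n$ lie in $[-\tau,\tau]$, then
\[
\frac{\lVert X-Y\rVert_F^2}{2L}\le D(X\|Y)\le\frac{\lVert X-Y\rVert_F^2}{2\beta}.
\]
\end{lemma}

The reason is that $D(X\|Y)$ and $\lVert X-Y\rVert_F^2$ are sums of their scalar counterparts with the same nonnegative weights. The hypothesis concerns only individual eigenvalues, so the lemma applies to whole parameters in $\Ball(\tau)$. There is no need to split HPG into $M$ separate updates.

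\subsection{Gradient Size and Regret Bound}

For general gradients, working in the Frobenius norm could cost a factor $\sqrt{d_q}$. The blocks in \eqref{eq:estimator} have rank at most one, so here it costs nothing.

\begin{lemma}[Rank-One Gradients]\label{lem:gradient}
In every round, $\E_t[\hG_t]=\nabla\mathcal L_t(\bm W_t)$ and $\E_t\lVert\hG_t\rVert_F^2\le10$.
\end{lemma}

The remaining part is $D(\bm W^\ast\|0)$. At the tuning $\beta=\tau/d_q$, the Euclidean upper bound in Lemma~\ref{lem:curvature} would be linear in $d_q$, so for this term we use the nuclear-norm constraint. The term depends on the eigenvalues of a single matrix, and the estimate is again scalar.

\begin{theorem}[Regret Bound]\label{thm:main}
For any $\tau,\beta,\eta>0$ and any $\bm W^\ast\in\Ball(\tau)$, HPG satisfies
\begin{equation}\label{eq:master}
\Reg(\bm W^\ast)\le\frac{D(\bm W^\ast\|0)}\eta+5\eta LT\le\frac{M\tau}{\eta}\arcsinh\frac\tau\beta+5\eta LT.
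\end{equation}
In particular, let $\tau=2s$, $\beta=2s/d_q$, and $\eta=\sqrt{(M\log d_q)/T}$.\footnote{HPG requires $\eta>0$, so this tuning presupposes $d_q\ge2$, as it does in \citet{dai2026}.} If the optimal $\bm W^\ast$ has $\lVert W_m^\ast\rVert_\ast\le2s$ for all $m$, then
\[
\Reg(\Pi_{\mathrm{quad}})\le18\,s\sqrt{MT\log d_q}.
\]
\end{theorem}

The second claim is the main theorem of \citet{dai2026}. Table~\ref{tab:compare} lists where the two arguments differ, and Appendix~\ref{app:main} proves both lemmas and the theorem.

\begin{table}[ht]
\centering
\caption{Ingredients of the Two Proofs}\label{tab:compare}
\smallskip
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{0.39\textwidth}|p{0.30\textwidth}|}\hline
\textbf{Step} & \textbf{\citet{dai2026}} & \textbf{This Paper}\\\hline
Curvature of $\Phi$ & Nuclear norm, cited from \citet{ghai2020} & Frobenius norm, proved from the scalar Taylor formula\\\hline
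Gradient of $\Phi$ & Cited from \citet{kakade2012} & Read off the same formula\\\hline
The $M$ blocks & Direct sum lemma, then one analysis per block & One analysis of the whole matrix\\\hline
\end{tabular}
\end{table}

\section{By-Products of the Analysis}\label{sec:byproducts}

\subsection{Dimension-Free Tuning}

The dimension $d_q$ does not appear in \eqref{eq:master}. It enters Theorem~\ref{thm:main} only through the choice of $\beta$ and $\eta$, and another choice removes it.

\begin{corollary}[Dimension-Free Regret]\label{cor:free}
Let $B>0$, and run HPG with $\beta=\tau$ and $\eta=\frac{B}{4\tau}\sqrt{M/T}$. Then $\Reg(\bm W^\ast)\le4B\sqrt{MT}$ for every $\bm W^\ast\in\Ball(\tau)$ with $\max_m\lVert W_m^\ast\rVert_F\le B$.
\end{corollary}

Since $\lVert\cdot\rVert_F\le\lVert\cdot\rVert_\ast$, taking $B=\tau=2s$ gives $8s\sqrt{MT}$ against all of $\Ball(2s)$. For the smaller class of comparators whose blocks have rank at most $2s$ and spectral norm at most $1$, taking $\tau=2s$ and $B=\sqrt{2s}$ gives $6\sqrt{sMT}$. The reward matrices constructed in \citet[Proposition 1]{dai2026} belong to this class.

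\subsection{Nuclear-Norm Strong Convexity}

For gradients of high rank one does want curvature in the nuclear norm. It follows from the proof of Lemma~\ref{lem:curvature} with one application of Cauchy--Schwarz.

\begin{proposition}[Nuclear-Norm Curvature]\label{prop:nuclear}
For all $X,Y\in\mathbb S^n$,
\[
\lVert X-Y\rVert_\ast^2\le2\bigl(\lVert X\rVert_\ast+\lVert Y\rVert_\ast+\beta n\bigr)\,D(X\|Y).
\]
\end{proposition}

On the nuclear-norm ball of radius $\tau$ this gives the modulus $(2\tau+\beta n)^{-1}$, which implies the symmetric case of \citet[Theorem 14]{ghai2020}. The Cauchy--Schwarz step is modeled on their argument for vectors. \citet{schmitt2026} uses a similar step, with a different spectral measure, to derive the quantum Pinsker inequality. Both by-products are proved in Appendix~\ref{app:byproducts}.

\section{Conclusion and Future Research}

The regret bound of HPG follows from the spectral theorem, one-variable calculus, and a telescoping sum, because the router's gradients are as small in the Frobenius norm as their blocks are in the spectral norm. Like the original theorem, our results concern linearized regret. They do not address the exact policy regret, which \citet{dai2026} leave open. It would also be interesting to know whether the rates of Corollary~\ref{cor:free} are optimal in $s$.

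\begin{thebibliography}{99}

\bibitem[Beck and Teboulle(2003)]{beck2003}
A.~Beck and M.~Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Operations Research Letters}, 31(3):167--175, 2003.

\bibitem[Dai et~al.(2026)]{dai2026}
Y.~Dai, N.~Golrezaei, and P.~Jaillet. Policy regret for embedding model routing: Contextual bandits with low-rank experts. arXiv:2606.14929, 2026.

\bibitem[Ghai et~al.(2020)]{ghai2020}
U.~Ghai, E.~Hazan, and Y.~Singer. Exponentiated gradient meets gradient descent. In \emph{Algorithmic Learning Theory}, 2020. arXiv:1902.01903.

\bibitem[Juditsky and Nemirovski(2008)]{juditsky2008}
A.~Juditsky and A.~Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.

\bibitem[Kakade et~al.(2012)]{kakade2012}
S.~M. Kakade, S.~Shalev-Shwartz, and A.~Tewari. Regularization techniques for learning with matrices. \emph{Journal of Machine Learning Research}, 13:1865--1890, 2012.

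\bibitem[Kulis et~al.(2009)]{kulis2009}
B.~Kulis, M.~A. Sustik, and I.~S. Dhillon. Low-rank kernel learning with Bregman matrix divergences. \emph{Journal of Machine Learning Research}, 10:341--376, 2009.

\bibitem[Lewin and Sabin(2014)]{lewin2014}
M.~Lewin and J.~Sabin. A family of monotone quantum relative entropies. \emph{Letters in Mathematical Physics}, 104, 2014. arXiv:1309.4046.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nie et~al.(2013)]{nie2013}
J.~Nie, W.~Kot{\l}owski, and M.~K. Warmuth. Online PCA with optimal regrets. In \emph{Algorithmic Learning Theory}, 2013. arXiv:1306.3895.

\bibitem[Ohya and Petz(1993)]{ohya1993}
M.~Ohya and D.~Petz. \emph{Quantum Entropy and Its Use}. Springer, 1993.

\bibitem[Schmitt(2026)]{schmitt2026}
L.~Schmitt. Relative entropy representations via tracial joint spectral measures. arXiv:2609.12547, 2026.

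\bibitem[Williams(1992)]{williams1992}
R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8:229--256, 1992.

\end{thebibliography}

\clearpage
\appendix
\begin{center}{\LARGE\bfseries Technical Appendices}\end{center}

\section{Complete Proof of the Regret Bound}\label{app:main}

\subsection{Frobenius Curvature (Lemma~\ref{lem:curvature})}\label{app:curvature}

\begin{proof}[Proof of Lemma~\ref{lem:curvature}]
Take spectral decompositions $X=\sum_ix_iu_iu_i^\trans$ and $Y=\sum_jy_jv_jv_j^\trans$. For any scalar functions $f$ and $g$, we have $\tr[f(X)g(Y)]=\sum_{i,j}(u_i^\trans v_j)^2f(x_i)g(y_j)$. Applying this term by term gives
\begin{align}
\Phi(X)-\Phi(Y)-\langle\phi'(Y),X-Y\rangle_F&=\sum_{i,j}(u_i^\trans v_j)^2\bigl[\phi(x_i)-\phi(y_j)-\phi'(y_j)(x_i-y_j)\bigr],\label{eq:overlap}\\
\lVert X-Y\rVert_F^2&=\sum_{i,j}(u_i^\trans v_j)^2(x_i-y_j)^2.\notag
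\end{align}
By Taylor's theorem, each bracket equals $\frac12\phi''(z_{ij})(x_i-y_j)^2$ for some $z_{ij}$ between $x_i$ and $y_j$. Since $0<\phi''\le1/\beta$ on $\mathbb R$, the quantity \eqref{eq:overlap} lies between $0$ and $\lVert X-Y\rVert_F^2/(2\beta)$ for all $X,Y$. Hence $\Phi$ is differentiable with $\nabla\Phi(Y)=\phi'(Y)$, the quantity \eqref{eq:overlap} is $D(X\|Y)$, and the upper bound holds. If all $x_i,y_j\in[-\tau,\tau]$, then $\phi''(z_{ij})\ge1/L$, which gives the lower bound.
\end{proof}

\subsection{Rank-One Gradients (Lemma~\ref{lem:gradient})}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
Write $p_k=\pi_{\bm W}(k\mid q_t)$, and evaluate everything at $\bm W=\bm W_t$. The $m$-th block of $\nabla\log p_k$ is $(\mathbf 1[k=m]-p_m)q_tq_t^\trans$, so $\hG_t=-r_t\nabla\log p_{m_t}$. By \eqref{eq:regularity},
\[
\E_t[\hG_t]=-\sum_kR_k(q_t)\,p_k\nabla\log p_k=-\sum_kR_k(q_t)\nabla p_k=\nabla\mathcal L_t(\bm W_t).
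\]
Since $\lVert q_tq_t^\trans\rVert_F=\lVert q_t\rVert_2^2\le1$, we also have $\lVert\hG_t\rVert_F^2\le r_t^2\bigl(1-2p_{m_t}+\sum_mp_m^2\bigr)\le2r_t^2$. Finally, $\E_t[r_t^2]\le5$.
\end{proof}

\subsection{Regret Bound of HPG (Theorem~\ref{thm:main})}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The eigenvalues of any member of $\Ball(\tau)$ lie in $[-\tau,\tau]$, and their absolute values sum to at most $M\tau$. In particular, Lemma~\ref{lem:curvature} applies to $\bm W^\ast$ and to all iterates.

Let $f_t(\bm W):=\eta\langle\hG_t,\bm W-\bm W_t\rangle_F+D(\bm W\|\bm W_t)$. Since $f_t-\Phi$ is affine,
\[
f_t(\bm W^\ast)=f_t(\bm W_{t+1})+\langle\nabla f_t(\bm W_{t+1}),\bm W^\ast-\bm W_{t+1}\rangle_F+D(\bm W^\ast\|\bm W_{t+1}).
\]
The inner product is nonnegative, because by \eqref{eq:update} the point $\bm W_{t+1}$ minimizes $f_t$ over a convex set containing $\bm W^\ast$. Put $\delta=\lVert\bm W_{t+1}-\bm W_t\rVert_F$. Cauchy--Schwarz, Lemma~\ref{lem:curvature}, and minimization over $\delta$ give
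\[
f_t(\bm W^\ast)-D(\bm W^\ast\|\bm W_{t+1})\ \ge\ f_t(\bm W_{t+1})\ \ge\ -\eta\lVert\hG_t\rVert_F\,\delta+\frac{\delta^2}{2L}\ \ge\ -\frac{\eta^2L}2\lVert\hG_t\rVert_F^2.
\]
Now sum over $t$. The divergences telescope, and since $\bm W_1=0$ and $D\ge0$,
\[
\sum_{t=1}^T\langle\hG_t,\bm W_t-\bm W^\ast\rangle_F\le\frac{D(\bm W^\ast\|0)}\eta+\frac{\eta L}2\sum_{t=1}^T\lVert\hG_t\rVert_F^2.
\]
The iterate $\bm W_t$ is bounded and determined before round $t$. Taking expectations and using Lemma~\ref{lem:gradient} therefore gives the first inequality in \eqref{eq:master}. For the second, let $\lambda_i$ be the eigenvalues of $\bm W^\ast$. Since $\phi'(0)=0$ and $|\phi'|\le\arcsinh(\tau/\beta)$ on $[-\tau,\tau]$,
\[
D(\bm W^\ast\|0)=\sum_i\bigl(\phi(\lambda_i)-\phi(0)\bigr)\le\sum_i|\lambda_i|\arcsinh\frac\tau\beta\le M\tau\arcsinh\frac\tau\beta.
\]
At the stated tuning, $\tau/\beta=d_q\ge2$. Thus $\arcsinh d_q\le\log(2d_q+1)\le3\log d_q$ and $L\le\sqrt5\,s$. The right side of \eqref{eq:master} is then at most $(6+5\sqrt5)\,s\sqrt{MT\log d_q}$, and $6+5\sqrt5<18$.
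\end{proof}

\section{Proofs of the By-Products}\label{app:byproducts}

\subsection{Dimension-Free Regret (Corollary~\ref{cor:free})}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Here $L=\sqrt2\,\tau$, and the upper bound in Lemma~\ref{lem:curvature} gives $D(\bm W^\ast\|0)\le MB^2/(2\tau)$. By the first inequality in \eqref{eq:master},
\[
\Reg(\bm W^\ast)\le\frac{MB^2}{2\tau\eta}+5\sqrt2\,\tau\eta T=\Bigl(2+\frac{5\sqrt2}4\Bigr)B\sqrt{MT}\le4B\sqrt{MT}.\qedhere
\]
\end{proof}

\subsection{Nuclear-Norm Curvature (Proposition~\ref{prop:nuclear})}

\begin{proof}[Proof of Proposition~\ref{prop:nuclear}]
Keep the notation of Appendix~\ref{app:curvature}, and set $w_{ij}=|x_i|+|y_j|+\beta$ and $h_{ij}=u_i^\trans(X-Y)v_j=(x_i-y_j)u_i^\trans v_j$. Since $\phi''(z_{ij})\ge1/w_{ij}$, identity \eqref{eq:overlap} gives $\sum_{i,j}h_{ij}^2/w_{ij}\le2D(X\|Y)$.

Let $S=\sgn(X-Y)$, with $\sgn0:=1$, and let $\sigma_{ij}=u_i^\trans Sv_j$. The matrix $S$ is orthogonal, hence so is $(\sigma_{ij})$. Its rows and columns are unit vectors, so $\sum_{i,j}\sigma_{ij}^2w_{ij}=\lVert X\rVert_\ast+\lVert Y\rVert_\ast+\beta n$. Expanding in the orthonormal basis $(u_iv_j^\trans)$ of $\mathbb R^{n\times n}$ and applying Cauchy--Schwarz,
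\[
\lVert X-Y\rVert_\ast^2=\langle S,X-Y\rangle_F^2=\Bigl(\sum_{i,j}\sigma_{ij}h_{ij}\Bigr)^2\le\Bigl(\sum_{i,j}\sigma_{ij}^2w_{ij}\Bigr)\Bigl(\sum_{i,j}\frac{h_{ij}^2}{w_{ij}}\Bigr).
\]
Substituting the two preceding relations proves the claim.
\end{proof}

\end{document}
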